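# The Asymptotic Null Distribution of the Permutation Importance Measure in Random Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Out-of-Bag permutation importance of an uninformative variable is known to have mean zero. Testing with it requires its null distribution, which has remained unknown. We derive this distribution for high-dimensional Random Forests with ordinary CART splits, growing depth and subsamples of proportional size, when the features are independent and take finitely many values. The limit is not Gaussian. For a binary feature it is a centered chi-square law, on an explicit scale that equals $1/(np)$ up to logarithmic factors. Its degrees of freedom depend on the number of candidate variables per node. The result accounts for the skewness reported in simulations and gives the true level of tests that mirror the negative importances. It also yields a valid test that needs no refitting. With many candidates per node, this test has the local power of the $F$-test that knows the informative variables. For informative variables we prove a central limit theorem.

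## 1. Introduction

Random Forests [4] are used to select variables as well as to predict. The usual tool is the Random Forest permutation importance measure (RFPIM). One permutes a variable among the Out-of-Bag (OOB) observations of each tree and averages the resulting increases in error. The practical question is then how large this number can be by chance.

Existing theory mainly describes the center of the RFPIM. Its population version was studied in [11]. For independent features, Ramosaj and Pauly [15] proved that the RFPIM is exactly unbiased for uninformative variables and asymptotically unbiased for informative ones. They named its asymptotic distribution as the next step towards valid tests. Convergence to a population quantity was established in [2, 16], and a screening property for subsamples of size $o(\sqrt n)$ in [18]. The work closest to ours is the central limit theorem of Föge, Schmid, Ditzhaus and Pauly [10]. It treats additive models with uniform features, requires OOB samples of size $o(\sqrt n)$, and excludes uninformative variables, for which its leading term vanishes.

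To our knowledge, no limit law is available under the null hypothesis. Current procedures refit forests [1], use other statistics [5, 7], or assume normality [12]. Janitza, Celik and Boulesteix [13] observed in high-dimensional classification experiments that the null distribution of the OOB importance is skewed to the right. For this reason they based their test, which mirrors the negative importances, on a modified measure.

Our main result identifies the null distribution. The forest uses the same responses for cutting and for predicting, and it may use the customary choices $a_n=\lceil 2n/3\rceil$ and $v_{try}=\sqrt p$, $p/3$ or $p$. We show that the RFPIM of an uninformative variable is asymptotically a centered analysis-of-variance statistic. We also obtain a Gaussian limit for informative variables, and we draw the consequences for testing. The results require features with finite support and trees of at most logarithmic depth. All proofs are in the Appendix.

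## 2. Model Framework and Random Forest

We observe iid pairs $W_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with law $P$, from the sparse model
$$Y=m(\mathbf X_{\mathcal S})+\epsilon. \tag{1}$$
The variables in $\mathcal S\subset\{1,\dots,p\}$ are *informative* and the others are *uninformative*. Feature $X_k$ takes the values $1,\dots,L_k+1$. It admits $L_k$ cuts $(k,z)$, each separating $\{x_k\le z\}$ from $\{x_k>z\}$. We put $\bar L=p^{-1}\sum_kL_k$ and write $\nu$ for the number of possible values of $\mathbf X_{\mathcal S}$. Inner products and norms refer to $L^2(P)$.

The generic random vector $\Theta$ of a tree has two parts:

- a set $\mathcal T$ of $a_n$ in-bag observations, drawn without replacement;
- for each *address* (position in the binary tree), an independent uniform set of $q=v_{try}$ variables, called the *offer*.

Every node of depth less than $D$ is split by the offered cut that most decreases the in-bag residual sum of squares. Only cuts with two non-empty children compete, and ties are broken in a fixed order. A node without such a cut stays unsplit. The tree $m_{n,1}(\cdot;\Theta)$ predicts by in-bag leaf means. We write $\gamma_n=n-a_n$, and $\mathbb E_\Theta$ for expectation given the data.

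Every cell has the form $C\times B$, where $C$ is a box in the informative coordinates and $B$ is a box in the others. Let $m_C$ and $\sigma_C^2$ be the mean and variance of $Y$ given $\mathbf X_{\mathcal S}\in C$. For $C'\subset C$, put
$$g_C=\frac{(y-m_C)\mathbf 1_C}{\sigma_C\sqrt{P(C)}},\qquad r_{C,C'}=\langle g_C,g_{C'}\rangle=\frac{\sigma_{C'}\sqrt{P(C')}}{\sigma_C\sqrt{P(C)}}.$$
If $\epsilon$ has positive variance, then $r_{C,C'}<1$ unless $C'=C$. The *gain* of a cut dividing $C$ into $C_L$ and $C_R$ is $P(C)\sigma_C^2-P(C_L)\sigma_{C_L}^2-P(C_R)\sigma_{C_R}^2$.

The informative part of a branch will follow a Markov chain that does not involve the data. Fix $\mathbf x_{\mathcal S}$, let $C_0$ be the whole space, and draw independent offers. Call an informative variable *active* at step $d$ if it is not constant on $C_d$. If no active variable is offered, set $C_{d+1}=C_d$. Otherwise perform the offered cut of largest gain and keep the side containing $\mathbf x_{\mathcal S}$. For $C'\subset C$ and $\mathbf x_{\mathcal S}\in C'$, define
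$$\omega_n(C,C')=\frac1D\sum_{d<D}\mathbb P[C_d=C_{d+1}=C,\ C_D=C'].$$
This does not depend on the choice of $\mathbf x_{\mathcal S}\in C'$, because every box visited on the way contains $C'$.

A given uninformative variable is used by very few trees, and second moments of its importance can be dominated by rare samples. We will therefore need a first-moment bound for OOB sums. It holds for any base learner.

**Proposition 1.** *Let $f_\Theta\in L^2(P)$ be computed from the offers and, symmetrically, from the in-bag observations, with $Pf_\Theta=0$. Put $F_i=\mathbb E_\Theta[\mathbf 1\{i\notin\mathcal T\}f_\Theta]$. Then, for every integer $\ell\ge2$,*
$$\mathbb E\Big|\mathbb E_\Theta\sum_{i\notin\mathcal T}f_\Theta(W_i)\Big|\le 6\ell\,\mathbb E\Big(\sum_{i=1}^n\|F_i\|^2\Big)^{1/2}+7n\Big(\frac{a_n}{n-1}\Big)^{\ell/2}\big(\mathbb E\|f_\Theta\|^2\big)^{1/2}.$$

## 3. Permutation Importance of the Random Forest

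The RFPIM of a forest with $M$ trees is
$$I^{OOB}_{n,M}(j)=\frac1{M\gamma_n}\sum_{t=1}^M\sum_{i\notin\mathcal T_t}\Big\{\big(Y_i-m_{n,1}(\mathbf X_i^{\pi_{j,t}};\Theta_t)\big)^2-\big(Y_i-m_{n,1}(\mathbf X_i;\Theta_t)\big)^2\Big\}.$$
Here $\pi_{j,t}$ rearranges the $j$-th coordinate within the OOB sample. As in [15], it has no fixed points, and we draw it uniformly under this constraint. The case $M=\infty$ means the expectation given the data. The population importance is $I(j)=\mathbb E\Delta_j^2$, where $\Delta_j$ is the change in $m(\mathbf X_{\mathcal S})$ when $X_j$ is replaced by an independent copy $X_j'$.

**Assumptions.** Fix $\delta\in(0,1/2)$.

- **(A1)** The features are mutually independent, and each value of each feature has probability at least $\delta$.
- **(A2)** The error is independent of $\mathbf X$, centered and sub-Gaussian, with variance $\sigma^2>0$. The set $\mathcal S$, the function $m$ and the law of $(\mathbf X_{\mathcal S},\epsilon)$ do not depend on $n$.
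- **(A3)** In every box $C$, the cuts dividing $C$ have positive and pairwise distinct gains.
- **(A4)** $\delta\le a_n/n\le1-\delta$ and $n^\delta\le q\le p\le n^{1/\delta}$.
- **(A5)** $D/\sqrt{\log n}\to\infty$, $D\le c\log n$ and $n^{1+\delta}p\le M\le\infty$. Here $c>0$ is a sufficiently small constant that depends only on $\delta$ and the law of $(\mathbf X_{\mathcal S},Y)$.

Condition (A1) allows different features to have different laws. It also covers continuous uninformative features when cuts are confined to a fixed grid of quantiles. The set $\mathcal S$ may be empty, and $m$ need not be additive.

Condition (A3) holds for Lebesgue-almost every $m$. Indeed, each gain is the square of a non-zero linear form in $m$, and different cuts give non-proportional forms. Condition (A4) includes both $p<n$ and $p>n$. A depth bound of the kind in (A5) also appears in the consistency theory for high-dimensional forests [6]. The bound on $M$ makes the Monte-Carlo error smaller than the sampling error.

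Let $h_{j,z}$ be the indicator of $\{x_j\le z\}$, standardized to mean zero and variance one. Define
$$G_{j,z,C}=\frac1{\sqrt n}\sum_{i=1}^n(g_Ch_{j,z})(W_i),\qquad \kappa_n=\frac{4D\log q}{np\bar L}.$$

**Theorem 1.** *Assume model (1) and (A1)–(A5). Then*
$$\frac{I^{OOB}_{n,M}(j)}{\kappa_n}=\sum_{z=1}^{L_j}\sum_{C'\subset C}\omega_n(C,C')\,\sigma_{C'}^2\,r_{C,C'}\big(G_{j,z,C}G_{j,z,C'}-r_{C,C'}\big)+R_{n,j}, \tag{2}$$
*where $\max_{j\notin\mathcal S}\mathbb E|R_{n,j}|\to0$. The sum simplifies in two regimes, with remainders of the same kind.*

*(i) If $qD/p\to0$, it may be replaced by $\operatorname{Var}(Y)\sum_z(G_{j,z,C_0}^2-1)$. For binary $X_j$,*
$$I^{OOB}_{n,M}(j)/\kappa_n\xrightarrow{d}\operatorname{Var}(Y)\,(\chi^2_1-1).$$

*(ii) If $qD/p\to\infty$, it may be replaced by $\sigma^2\sum_z\sum_{\mathbf x_{\mathcal S}}(G_{j,z,\{\mathbf x_{\mathcal S}\}}^2-1)$. For binary $X_j$,*
$$I^{OOB}_{n,M}(j)/\kappa_n\xrightarrow{d}\sigma^2(\chi^2_\nu-\nu).$$

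The choice $q=\sqrt p$ belongs to regime (i), and $q=p/3$ belongs to regime (ii). Put $(\nu_*,\sigma_*^2)=(1,\operatorname{Var}Y)$ in the first regime and $(\nu_*,\sigma_*^2)=(\nu,\sigma^2)$ in the second. For a feature with a fixed distribution function $F$, the central limit theorem for the $G$'s gives the limit
$$\sigma_*^2\sum_{l=1}^{\nu_*}\sum_{z=1}^{L_j}\Big\{\frac{\mathbb B_l(F(z))^2}{F(z)(1-F(z))}-1\Big\},$$
with independent Brownian bridges $\mathbb B_l$. This law is always skewed to the right. Its variance increases when categories are refined, in line with the experiments in [17]. Neither the scale nor the limit depends on the subsampling rate.

The mechanism is as follows. A split on $j$ contributes the product of an in-bag contrast and an OOB contrast. Within one tree the second factor is centered given the first, which is the unbiasedness found in [15]. However, both factors contain a share of the same full-sample statistic $G$. Averaging over trees removes everything else and leaves $G^2-1$. The factor $\log q$ arises because the split had to beat about $q$ competitors.

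Informative variables behave differently.

**Theorem 2.** *Assume model (1), (A1)–(A5) and $qD/p\to\infty$. For $j\in\mathcal S$, put $\zeta_j(\mathbf x)=\mathbb E[\Delta_j^2\mid\mathbf X=\mathbf x]+\mathbb E[\Delta_j^2\mid X_j'=x_j]$. Then $\mathbb E I^{OOB}_{n,M}(j)\to I(j)>0$ and*
$$\sqrt n\big(I^{OOB}_{n,M}(j)-\mathbb EI^{OOB}_{n,M}(j)\big)\xrightarrow{d}N\big(0,\ 8\sigma^2I(j)+\operatorname{Var}\zeta_j(\mathbf X)\big).$$
*If $q=p$, the centering may be replaced by $I(j)$.*

If every tree were replaced by $m$, the first variance term would be $2\sigma^2I(j)$. With subsamples of proportional size, the estimation error of the trees thus enters at first order, unlike in the regime of [10].

## 4. Consequences for Testing

The *mirror test* forms a reference sample from the non-positive importances and the reflections of the negative ones. It rejects when $I^{OOB}_{n,M}(j)$ exceeds the $(1-\alpha)$-quantile of this sample, where $0<\alpha<1/2$. We apply it here to the OOB importance, not to the modified measure recommended in [13]. Let $F_*$ be the distribution function of $\chi^2_{\nu_*}$.

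**Corollary 1.** *In regime (i) or (ii) of Theorem 1, let all uninformative features be binary. Then the empirical distribution of the $p$ values $I^{OOB}_{n,M}(j)/(\kappa_n\sigma_*^2)$ converges weakly, in probability, to the law of $\chi^2_{\nu_*}-\nu_*$. The type I error of the mirror test tends to $1-F_*(2\nu_*-x_\alpha)$, where $F_*(x_\alpha)=2\alpha F_*(\nu_*)$.*

The limiting error therefore exceeds $1-F_*(2\nu_*)$, however small $\alpha$ is. The table lists the limits.

| $\nu_*$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| share of negative importances | 0.683 | 0.632 | 0.594 | 0.567 |
| error of the mirror test as $\alpha\downarrow0$ | 0.157 | 0.135 | 0.092 | 0.042 |

A correct calibration needs only one forest. Set $\hat{\mathcal S}=\emptyset$ in regime (i) and $\hat{\mathcal S}=\{k:I^{OOB}_{n,M}(k)>n^{-1/2}\}$ in regime (ii). Let $\hat\nu=\prod_{k\in\hat{\mathcal S}}(L_k+1)$, and let $\hat\sigma^2$ be the mean squared residual of $Y$ about the cell means defined by $\mathbf X_{\hat{\mathcal S}}$. For binary $X_j$, reject if
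$$I^{OOB}_{n,M}(j)>\kappa_n\hat\sigma^2\big(\chi^2_{\hat\nu,1-\alpha}-\hat\nu\big). \tag{3}$$

**Corollary 2.** *In either regime, the test (3) has asymptotic level exactly $\alpha$. If $\epsilon$ is Gaussian and*
$$Y=m(\mathbf X_{\mathcal S})+n^{-1/2}\mu(\mathbf X_{\mathcal S})h_{j,1}(X_j)+\epsilon$$
*for a fixed function $\mu$, its power tends to $\mathbb P[\chi^2_{\nu_*}(\lambda)>\chi^2_{\nu_*,1-\alpha}]$. The non-centrality is $\lambda=(\mathbb E\mu)^2/\operatorname{Var}Y$ in regime (i) and $\lambda=\mathbb E\mu^2/\sigma^2$ in regime (ii).*

In regime (ii), this is the local power of the $F$-test that knows $\mathcal S$ and tests $X_j$ together with all its interactions with $\mathbf X_{\mathcal S}$. In regime (i), it is the local power of the two-sample $t$-test, so local pure interactions go undetected.

## 5. Conclusion

We determined the asymptotic distribution of the RFPIM for high-dimensional CART forests with independent discrete features. Under the null hypothesis the measure is a centered quadratic form on the scale $\kappa_n$, so normal or symmetric approximations do not become correct in large samples. When the offers are large, informative variables have a Gaussian limit on the scale $n^{-1/2}$.

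Our results do not cover fully grown trees, unrestricted cuts on continuous features or dependent features. They concern fixed significance levels and make no claim about the far tail needed for Bonferroni corrections. The error bounds in the proof decay only logarithmically, and we have not studied finite-sample accuracy.

## 6. Appendix

### 6.1 Proof of Proposition 1

The idea of extrapolating along a noise semigroup with Chebyshev polynomials is taken from work on the Hamming cube; see [9].

The sum in question is $U=\sum_iF_i(W_i)$. The function $F_i$ is $\gamma_n/n$ times a $U$-statistic of order $a_n$ in the $n-1$ observations other than $i$. Passing from a kernel to its $U$-statistic multiplies the second moment of the Hoeffding component of order $l$ by $\binom{a_n}{l}/\binom{n-1}{l}\le(a_n/(n-1))^l$. Since $PF_i=0$, that component has order $l+1$ in $F_i(W_i)$. Splitting $U=U_{\le\ell}+U_{>\ell}$ by order gives
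$$\|U_{>\ell}\|_2\le n\,(a_n/(n-1))^{\ell/2}(\mathbb E\|f_\Theta\|^2)^{1/2}.$$

Form a sample $W^*$ by replacing each observation, independently with probability $1-t$, by a fresh one. Let $R$ be the replaced set, and put $N_tU=\mathbb E[U(W^*)\mid W]$. The operators $N_t$ are $L^1$-contractions, and they multiply components of order $l$ by $t^l$.

Let $t_0=1-\ell^{-2}$. The polynomial $t\mapsto\mathbb E[\operatorname{sign}(U_{\le\ell})N_tU_{\le\ell}]$ has degree at most $\ell$ and is bounded on $[0,t_0]$ by $\|N_{t_0}U_{\le\ell}\|_1$. By the extremal property of Chebyshev polynomials, its value at $1$ exceeds this bound by at most the factor $\cosh(\ell\operatorname{arcosh}(2/t_0-1))\le\cosh(4/\sqrt3)<6$. Hence
$$\|U\|_1\le6\|N_{t_0}U\|_1+7\|U_{>\ell}\|_2.$$

Let $F_i^*$ be computed from $W^*$. It is centered and does not depend on whether $i\in R$. Therefore
$$N_tU=t\sum_i\mathbb E[F_i^*(W_i)\mid W]=\frac t{1-t}\,\mathbb E\Big[\sum_{i\in R}F_i^*(W_i)\Bigm|W\Big].$$
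Given $(W^*,R)$, the $W_i$ with $i\in R$ are iid with law $P$. Moreover, $R$ is independent of $W^*$. Two applications of Jensen's inequality give $\|N_tU\|_1\le(1-t)^{-1/2}\,\mathbb E(\sum_i\|F_i\|^2)^{1/2}$. Take $t=t_0$. ∎

### 6.2 Scores

**Conventions.** The letters $K,\beta$ denote positive constants, and $\Lambda$ denotes a factor of the form $K^D$. They may change from line to line, and the constants do not depend on $n$, $j$ or $c$. By (A5), $\Lambda$ absorbs powers of $\log n$ and sums over addresses. Only finitely many such factors occur, so we can choose $c$ such that every product $\Lambda n^{-\beta}$ below tends to zero. Put $\eta=n^{-1/5}$ and $\rho=a_n/n$.

A probability is *negligible* if it is $O(n^{-K})$ for every $K$. All statistics below are bounded by a fixed power of $n(1+\max_i|Y_i|)$. We may thus discard negligible events inside expectations, and we do so without comment.

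Let $\Theta'$ be an independent copy of $\Theta$. Outside a negligible event, $\max_i|Y_i|\le\log n$ and
$$\big||\mathcal T\cap\mathcal T'|-\rho^2n\big|\le\sqrt n\log^4n,\qquad\Big|\sum_{i\in N}(f(W_i)-Pf)\Big|\le\sqrt n\log^4n. \tag{4}$$
Here $N$ is any of the four parts into which $\mathcal T,\mathcal T'$ divide the sample, and $f=y^l\mathbf 1_{C\times B}$, where $l\le2$ and $B$ restricts at most $2D$ variables. This follows from truncation and Hoeffding's inequality, as there are $e^{O(\log^2n)}$ such functions. All these boxes have probability at least $1/\Lambda$.

Put $v(B)=P(B)$ and $\chi_B=\mathbf 1_B/\sqrt{v(B)}$. For a cut $(k,z)$ dividing $B$, let $\pi=P(X_k\le z\mid B)\in[\delta,1-\delta]$ and
$$\psi_{B,k,z}=\chi_B\,\frac{\mathbf 1\{x_k\le z\}-\pi}{\sqrt{\pi(1-\pi)}}.$$
If $B$ does not restrict $k$, then $\psi_{B,k,z}=\chi_Bh_{k,z}$. Define
$$Z(f)=a_n^{-1/2}\sum_{i\in\mathcal T}f(W_i),\qquad V(f)=\gamma_n^{-1/2}\sum_{i\notin\mathcal T}f(W_i),\qquad G(f)=n^{-1/2}\sum_if(W_i),$$
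and define $Z',V'$ from $\mathcal T'$ in the same way. By (4), these sums are $O(\Lambda)$ for all centered functions used below.

The *score* of the cut $(k,z)$ in the cell $C\times B$ is $|Z(g_C\psi_{B,k,z})|$. Let $\phi$ be the standard normal density and $b(\theta)=\int_{|x|>\theta}\phi$. Define $u$ by $qb(u)=\log^4n$, so that $u^2\sim2\log q$ and $e^{-u^2/2}\le\Lambda/q$. A cut on an uninformative variable is *strong* at a node if it is offered there and its score is at least $u$.

We use a leave-one-column-out (cavity) device. To *mute* a variable is to forbid splits on it while keeping all offers. The $k$-muted tree does not depend on column $k$ of the data. On each branch, it agrees with the original tree until $k$ is first used.

**Lemma 1.**

*(a) Outside a negligible event, the following holds in every possible cell $C\times B$ of depth less than $D$. For an uninformative cut, the square root of the decrease in the sum of squares, divided by $\sigma_C$, is within $\eta/3$ of the score. If an active informative variable is offered, the tree makes the same cut as the chain of Section 2.*

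*(b) Let $k\notin\mathcal S$, and condition on $\Theta,\Theta'$ and all data except column $k$. Take boundedly many functions $f=g_C\chi_Bh_{k,z}$, determined by the conditioning, where $B$ does not restrict $k$. Suppose that the bounds (4) hold for the boxes involved and $\max_i|Y_i|\le\log n$. Then the sums $Z,V,Z',V',G$ of these functions can be coupled with a centered Gaussian vector so that a distance above $\eta$ has negligible probability. The Gaussian covariances are $\langle f,f'\rangle$ times the following factors:*

| pair | $ZZ,\ VV,\ GG$ | $ZV$ | $ZG$ | $VG$ | $ZZ'$ | $ZV'$ | $VV'$ |
|---|---|---|---|---|---|---|---|
| factor | $1$ | $0$ | $\sqrt\rho$ | $\sqrt{1-\rho}$ | $\rho$ | $\sqrt{\rho(1-\rho)}$ | $1-\rho$ |

*For a single score, the coupling also holds when $B$ restricts $k$, if we condition in addition on the indicators of the cuts on $k$ that produced $B$.*

*(c) Outside a negligible event, every uninformative cut that is carried out is strong. This remains true when any bounded number of uninformative variables is muted.*

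*Proof.* (a) Let the cell $A$ contain $N_A$ in-bag observations. Let $\xi_i$ be the indicator of the cut and $\hat\pi$ its mean over these observations. The decrease is
$$\frac{\{\sum(Y_i-\bar Y_A)(\xi_i-\pi)\}^2}{N_A\hat\pi(1-\hat\pi)}.$$
By (4), replacing $\bar Y_A$ by $m_C$ changes the sum by $O(\Lambda)$. The denominator equals $a_nP(A)\pi(1-\pi)(1+O(\Lambda n^{-1/2}))$. This gives the first claim and shows that the decrease is $O(\Lambda)$. For an informative cut, the decrease is $a_nv(B)$ times its gain, up to $O(\Lambda\sqrt n)$. Now use (A3).

(b) We use Zaitsev's theorem [19] in the coupling form given in [3]. A sum of independent centered vectors in a fixed dimension, each of norm at most $\tau$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Ke^{-x/(K\tau)}$. Here $\tau=\Lambda n^{-1/2}$. By (4), the conditional covariance matrix is within $\Lambda n^{-1/2}$ of the stated one. The square roots of the two matrices thus differ by at most $\Lambda n^{-1/4}$, which proves the claim. For the last assertion, note that the $\xi_i$ in the cell are still conditionally iid Bernoulli$(\pi)$.

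(c) Fix a cell and an address. Condition on $\Theta$, the responses, the informative columns and the columns restricted by the cell. At least $q/2$ other uninformative variables are offered. Their scores are independent across variables, and by (b) each exceeds $u+\eta$ with probability at least $b(u)/2$. By Chernoff's bound, at least $\frac18\log^4n$ variables do so, except with probability $e^{-\beta\log^4n}$. Take a union bound over cells and addresses, and use (a). ∎

Under the conditioning of (b), scores $S_1,S_2$ satisfy, for every $\theta\ge u$,
$$\mathbb P[S_1>\theta]=b(\theta)+O(\Lambda\eta/q)\le\Lambda/q,\qquad\mathbb P[|S_1-\theta|\le\eta]\le\Lambda\eta/q, \tag{5}$$
$$\mathbb P[S_1\ge u,\ S_2\ge u]\le\Lambda q^{-2/(1+\tau)}. \tag{6}$$
In (6), $\tau$ is any bound on the absolute correlation of the two Gaussian variables. The estimate follows from the tails of their sum and difference.

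Two values of $\tau$ will recur. For scores in two different trees, we may take $\tau=\rho$. For two different (node, cut) pairs on one branch of the $k$-muted tree, the correlation is $r_{C,C'}\sqrt{v(B')/v(B)}\,\langle h_{k,z},h_{k,z'}\rangle$. At least one of the three factors is bounded away from $1$, so we may take a constant $\tau_0<1$.

### 6.3 Rare selections and thresholds

Let $w_{jk}$ be the probability, given the data, that some branch uses $j$ and then, further down, uses $k$ for the first time.

**Lemma 2.** *Let $j\ne k$ be uninformative. The following bounds hold, also when boundedly many other uninformative variables are muted.*

*(a) The tree uses $k$ with probability at most $\Lambda/p$. Some branch has three splits on variables in $\{j,k\}$ with probability at most $\Lambda/p^3$.*

*(b) Some branch of the tree, or of the $k$-muted tree, carries two strong cuts on $k$ with probability at most $\Lambda n^{-\beta}/p$.*

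*(c) The trees of $\Theta$ and $\Theta'$ share an uninformative variable with probability at most $\Lambda p^{-\delta/2}$. Fix $l$ and one address in each tree. The first $l$ distinct uninformative variables used above these addresses exist and agree, in order, with probability at most $\Lambda p^{-l\delta/2}$.*

*(d) $\mathbb E(\sum_kw_{jk}^2)^{1/2}\le\Lambda p^{-1-\delta/4}$, the sum being over uninformative $k\neq j$.*

*Proof.* We use repeatedly that the cell at an address is independent of the offer at that address.

(a) Let $N=\{k\}$ or $N=\{j,k\}$. Fix a branch, depths $d_1<\dots<d_l$ with $l\le3$, and one cut on a variable in $N$ for each depth. Grow the branch with $N$ muted, except that these cuts are forced at these depths. They are all offered with probability $(q/p)^l$.

Condition on $\Theta$, the data outside the columns in $N$, and the indicators of the earlier forced cuts. By (5), the next forced cut then has score at least $u$ with probability at most $\Lambda/q$. So all $l$ cuts are strong with probability at most $\Lambda/p^l$.

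Suppose that the only splits on $N$ that the true branch makes above depth $d_l$ are the first $l-1$ prescribed ones. Then it coincides with the forced branch down to that depth. By Lemma 1(c) and a union bound, the cases $l=1$ and $l=3$ prove (a).

(b) Consider the first two strong cuts on $k$ along a branch. If $k$ is used above the second, the case $l=2$ of the preceding argument gives the bound $\Lambda/p^2$. Otherwise both cuts lie in the $k$-muted tree, and (6) gives $\Lambda(q/p)q^{-2/(1+\tau_0)}\le\Lambda n^{-\beta}/p$.

(c) Fix one address in each $k$-muted tree. Condition on the other columns, the responses, both subsamples and the offers above these addresses. By (6), $k$ has a strong cut at both addresses with probability at most
$$\Lambda(q/p)^2q^{-2/(1+\rho)}\le\Lambda p^{-1-\delta/2}. \tag{7}$$
Summing over $k$ and over addresses proves the first claim.

For the second, suppose that $k$ is the common $l$-th variable. Then $k$ is strong at a node of each $k$-muted branch. Moreover, the first $l-1$ variables of the muted branches agree and occur above these nodes. Apply (7), sum over $k$ and the two depths, and use induction on $l$ with $k$ added to the muted set.

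(d) Let $\tilde w_k$ be the probability, given the data, that the $k$-muted tree uses $j$. It does not depend on column $k$. Write $w_{jk}^2$ as a probability over $(\Theta,\Theta')$ and apply (7). Up to a term of negligible mean, the expectation of $w_{jk}^2$ over column $k$ is at most $\Lambda p^{-1-\delta/2}\tilde w_k^2$.

If the $k$-muted tree uses $j$, then $j$ is strong somewhere in the $\{j,k\}$-muted tree. That tree equals the $j$-muted tree unless the latter uses $k$. As $k$ varies, there are thus at most $2^D$ such trees, and none depends on column $j$. Hence $\mathbb E\max_k\tilde w_k\le\Lambda/p$ by (5). The Cauchy–Schwarz inequality now gives
$$\mathbb E\Big(\sum_kw_{jk}^2\Big)^{1/2}\le\Big(\mathbb E\max_k\tilde w_k+\frac1p\Big)^{1/2}\Big(\sum_k\mathbb E\frac{w_{jk}^2}{\tilde w_k+1/p}\Big)^{1/2}\le\Lambda p^{-1-\delta/4}.\qquad∎$$

Now fix $j\notin\mathcal S$ and generate each offer as follows. Order the other $p-1$ variables at random and draw an independent $o\sim\text{Bernoulli}(q/p)$. Offer the first $q-1$ variables, called the *rivals*. Add $j$ if $o=1$, and add the $q$-th variable otherwise.

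For a node $A$ of the $j$-muted tree, set $\theta_A=\infty$ if some rival is an active informative variable. Otherwise let $\theta_A$ be the maximum of $u$ and the scores of the rivals. The pair $(A,\theta_A)$ is independent of $o_A$ and of column $j$.

Let $\mathbf x$ be an independent copy of $\mathbf X_1$, and let $A_d=C_d\times B_d$ be the node of depth $d$ of the $j$-muted tree that contains it. Write $v_d=v(B_d)$ and $\theta_d=\theta_{A_d}$. For fixed $C$ and any function $F$,
$$\mathbb E_\Theta\sum_{A=C\times B}o_A\,v(B)F(A,\theta_A)=\frac q{pP(C)}\,\mathbb E_{\Theta,\mathbf x}\sum_{d<D}\mathbf 1\{C_d=C\}F(A_d,\theta_d). \tag{8}$$

For $\mathbf x_{\mathcal S}\in C'$, let $Q_d(C,C')$ be the probability that the chain started in $C$ at time $d$ is in $C'$ at time $D$. It is zero unless $C'\subset C$. Finally, put $s=1/\log q$ and $E_d=q\bar Lb(\theta_d)$.

**Lemma 3.**

*(a) $\mathbb EE_d\le K$ and $\mathbb E\sum_{d<D}\min(1/v_d,\ v_d/s^2)(1+E_d)\le K/s$.*

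*(b) Uniformly in $j$, and in $L^1$,*
$$\frac1{DP(C)}\mathbb E_{\Theta,\mathbf x}\sum_{d<D}\mathbf 1\{C_d=C,\ v_d\le s\}\,Q_{d+1}(C,C')\frac{q\bar L\,\theta_d\phi(\theta_d)}{\log q}-\omega_n(C,C')\to0.$$

*Proof.* We reveal the data along the branch. Let $\mathcal F_0$ be generated by $\Theta$, $\mathbf x$, the responses and the informative columns. To obtain $\mathcal F_{d+1}$, reveal which uninformative variables other than $j$ are strong at $A_d$, together with their entire columns. Choose the split among the revealed and the informative variables. By Lemma 1(c), this reproduces the muted branch outside a negligible event, and $A_d$ is $\mathcal F_d$-measurable.

Given $\mathcal F_d$, the unrevealed columns are independent. Each is conditioned only on not having been strong earlier, an event of probability $1-O(\Lambda/q)$. By (5), and (6) with $\tau_0$, an unrevealed variable $k$ has a score above $\theta\ge u$ at $A_d$ with conditional probability
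$$L_kb(\theta)+O(\Lambda n^{-\beta}/q).$$
In particular, at most $\Lambda$ columns are revealed, outside a negligible event. By Hoeffding's inequality for sampling without replacement, the sum of $L_k$ over the unrevealed rivals is then $q\bar L(1+o(1))$.

Let $\theta_d^*$ be the maximum of $u$ and the scores of these rivals, and put $E_d^*=q\bar Lb(\theta_d^*)$. This variable is $\mathcal F_{d+1}$-measurable, and $E_d\le E_d^*\le\bar L\log^4n$. By independence,
$$\mathbb P[E_d^*\ge t\mid\mathcal F_d]=\exp\{-(1+o(1))t+o(1)\}$$
uniformly for $0\le t\le\bar L\log^4n$. Hence $E_d^*$ has conditional mean $1+o(1)$ and bounded conditional variance.

A branch has boundedly many informative splits, and each other split multiplies $v_d$ by at most $1-\delta$. So $\sum_d\min(1/v_d,v_d/s^2)\le K/s$, which proves (a). It also follows that $v_d>s$ for only $O(\log\log q)=o(D)$ values of $d$. We may therefore drop the condition $v_d\le s$ in (b).

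Next, $q\bar L\theta_d\phi(\theta_d)/\log q=(1+o(1))E_d+o(1)$. When $b(\theta_d)\ge s/q$ this is Mills' ratio. For larger $\theta_d$, both sides are $o(1)$ by monotonicity.

Let $\iota_d$ be the $\mathcal F_d$-measurable indicator that $C_d=C$ and no active variable is offered at $A_d$. Then $\mathbf 1\{C_d=C\}E_d=\iota_dE_d^*$, unless the $q$-th variable in the order is informative or a revealed variable is strong again. By Lemma 2(b), these exceptions have probability at most $\Lambda n^{-\beta}$.

By orthogonality of martingale differences, $\sum_dQ_{d+1}(C,C')\iota_d(E_d^*-1)$ has $L^1$-norm $o(D)$. Finally, the offers along the branch of $\mathbf x$ are iid given the data. By Lemma 1(a), $\mathbb E_{\Theta,\mathbf x}\sum_dQ_{d+1}(C,C')\iota_d$ thus equals $DP(C)\omega_n(C,C')$ up to a negligible error. ∎

### 6.4 Proof of Theorem 1

We write $\approx$ for equality up to an error of $L^1$-norm $o(1/p)$. All bounds are uniform in $j\notin\mathcal S$.

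**Step 1: finitely many trees.** The importance computed from one tree vanishes unless the tree uses $j$. Given the in-bag data, $\Theta$ and the permutation, it is a mean of $\gamma_n$ centered terms, each of which is independent of all but at most two others. The terms have bounded variance, because the leaf means are bounded by (4). By Lemma 2(a), the second moment of the importance of one tree is at most $\Lambda/(np)$. Hence
$$\mathbb E|I^{OOB}_{n,M}(j)-I^{OOB}_{n,\infty}(j)|\le\Lambda(npM)^{-1/2}=o(\kappa_n),$$
and we may take $M=\infty$.

**Step 2: expansion over splits.** For a leaf $A=C\times B$, let $A^j$ be its side in direction $j$, and let $A^{-j}$ be the cell with that restriction removed. Let $\hat p_A$ be the OOB frequency of $A^j$. Averaged over the permutation, the importance of one tree is
$$\frac1{\gamma_n-1}\sum_{\text{leaves }A}\ \sum_{i\notin\mathcal T}(Y_i-\bar Y_A)^2\,\mathbf 1_{A^{-j}}(\mathbf X_i)\big\{\hat p_A-\mathbf 1_{A^j}(X_{j,i})\big\}. \tag{9}$$
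Put $e_A=\bar Y_A-m_C=O(\Lambda n^{-1/2})$, and divide (9) into three parts according to
$$(Y_i-\bar Y_A)^2=(Y_i-m_C)^2-2e_A(Y_i-m_C)+e_A^2. \tag{10}$$

Let $C(\mathbf x)$ be the informative box of the leaf containing $\mathbf x$. Given the data and $\mathcal T$, the offers along the branch of any point are iid. By Lemma 1(a), the average of $(y-m_{C(\mathbf x)})^2$ over the offers is therefore, up to a negligible error,
$$\mathcal L_n(\mathbf x_{\mathcal S},y)=\sum_{C\ni\mathbf x_{\mathcal S}}Q_0(C_0,C)(y-m_C)^2.$$
This does not depend on $x_j$, so the first part of (9) averages to zero.

The other two parts vanish unless $j$ is used. By (4), the third part is $O(\Lambda n^{-3/2})$. With an error of the same size, we may replace $\hat p_A$ by $P(A^j)$, the leaf size by $a_nP(A)$, and $\gamma_n-1$ by $\gamma_n$ in the second part. Let $\nabla f$ be $f$ minus its integral over $x_j$. Lemma 2(a) then gives
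$$nI^{OOB}_{n,\infty}(j)\approx\frac2{\sqrt{\rho(1-\rho)}}\,\mathbb E_\Theta\sum_{\text{leaves}}\Phi(C,B),\qquad\Phi(C,B)=\sigma_C^2Z(g_C\chi_B)V(g_C\nabla\chi_B). \tag{11}$$

Put $\Psi_d(C,B)=\sum_{C'}Q_d(C,C')\Phi(C',B)$. It vanishes at the root and equals $\Phi$ at depth $D$. We telescope it down the tree. At a node $C\times B$ of depth $d$, let $C''$ range over the one or two boxes that the chain produces from $C$ under the offer there. By the Markov property,
$$\sum_{C''}\Psi_{d+1}(C'',B)-\Psi_d(C,B)$$
has mean zero over that offer. At an informative split, this is the whole increment.

At an uninformative split, with function $\psi=\psi_{B,k,z}$, there is one more term. It comes from the Haar identity for trees (cf. [8]),
$$\chi_{B_L}\otimes\chi_{B_L}+\chi_{B_R}\otimes\chi_{B_R}=\chi_B\otimes\chi_B+\psi\otimes\psi.$$
We obtain
$$\mathbb E_\Theta\sum_{\text{leaves}}\Phi\approx\mathbb E_\Theta\sum_{\substack{\text{uninformative}\\ \text{splits}}}\ \sum_{C'}Q_{d+1}(C,C')\,\sigma_{C'}^2\,Z(g_{C'}\psi)V(g_{C'}\nabla\psi). \tag{12}$$

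A term vanishes unless $j$ is used at or above its node. By Lemma 2(a) and (b), we may discard the terms for which some uninformative variable has been used twice at or above the node. This leaves first splits on $j$, and first splits on some $k\ne j$ below a split on $j$.

**Step 3: splits below $j$.** These terms sum to $\sum_{i\notin\mathcal T}f_\Theta(W_i)$, where $f_\Theta=\sum_kf_{\Theta,k}$ and
$$f_{\Theta,k}=\gamma_n^{-1/2}\sum_{\text{such splits on }k}\ \sum_{C'}Q_{d+1}(C,C')\,\sigma_{C'}^2\,Z(g_{C'}\psi)\,g_{C'}\nabla\psi.$$
We set these functions to zero on the negligible in-bag event that some $|Z(g_{C'}\psi)|$ exceeds $\Lambda$. Write $F_i=\sum_kF_{i,k}$ accordingly in Proposition 1. Then $\|F_{i,k}\|\le\Lambda n^{-1/2}w_{jk}$.

Consider the orthogonal ANOVA decomposition in the uninformative coordinates. Each component of $F_{i,k}$ is indexed by a set of at most $D$ variables that contains $k$. A given component of $F_i$ thus receives contributions from at most $D$ values of $k$. Hence $\|F_i\|^2\le D\sum_k\|F_{i,k}\|^2$.

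Apply Proposition 1 with $\ell=\lceil\log^2n\rceil$, and then Lemma 2(d). The splits below $j$ contribute at most $\Lambda p^{-1-\delta/4}=o(1/p)$ to (12) in $L^1$.

**Step 4: passing to the muted tree.** The first splits on $j$ correspond exactly to the pairs $(A,z)$ in the $j$-muted tree with $o_A=1$ and score above $\theta_A$, with two exceptions. The correspondence may fail if an offered score lies within $\eta$ of $\theta_A$, or if a branch carries two strong cuts on $j$. This follows from Lemma 1(a) and (c). By (5) and Lemma 2(b), the exceptions have probability at most $\Lambda n^{-\beta}/p$.

Fix $z$ and $C'\subset C$; there are boundedly many choices. Abbreviate $r=r_{C,C'}$ and $G_C=G_{j,z,C}$. For a node $A=C\times B$ of depth $d<D$ in the muted tree, put $v=v(B)$ and $\psi=\chi_Bh_{j,z}$, and define
$$\lambda_A=o_AQ_{d+1}(C,C'),\qquad H_A=\mathbf 1\{|Z(g_C\psi)|>\theta_A\}\,Z(g_{C'}\psi)V(g_{C'}\psi).$$
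Steps 2 and 3 now yield
$$nI^{OOB}_{n,\infty}(j)\approx\frac2{\sqrt{\rho(1-\rho)}}\sum_z\sum_{C'\subset C}\sigma_{C'}^2\,\mathbb E_\Theta\sum_A\lambda_AH_A. \tag{13}$$
For $v\le s$ we will replace $H_A$ by
$$\tilde H_A=\sqrt{\rho(1-\rho)}\;v\,\big\{b(\theta_A)(G_{C'}^2-1)+2\theta_A\phi(\theta_A)\,r\,(G_CG_{C'}-r)\big\}.$$

**Step 5: one node in the Gaussian model.** In this step all sums are replaced by their Gaussian counterparts from Lemma 1(b). We use two standard facts [14, Chapters 4 and 5]. First, if the orthogonal projection from one Gaussian space to another has norm $t$, then conditional expectation maps the $l$-th Wiener chaos into the $l$-th chaos with norm at most $t^l$. Second, Nelson's inequality states that the chaos components $H^{(l)}$ of a variable $H$ satisfy $\sum_ls^l\|H^{(l)}\|_2^2\le\|H\|_{1+s}^2$.

The variable $H_A$ is centered and even, so only the orders $2,4,\dots$ occur. Gaussian integration by parts gives
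$$H_A^{(2)}=\big\{b(\theta_A)Z(g_{C'}\psi)+2\theta_A\phi(\theta_A)\,r\,Z(g_C\psi)\big\}V(g_{C'}\psi).$$
Let $\mathbf G=(G_C,G_{C'})$. For $g$ in the span of $g_C$ and $g_{C'}$, the projections of $Z(g\psi)$ and $V(g\psi)$ on the span of $\mathbf G$ are $\sqrt{\rho v}\,G(gh_{j,z})$ and $\sqrt{(1-\rho)v}\,G(gh_{j,z})$. The projection therefore has norm $\sqrt v$, and $\mathbb E[H_A^{(2)}\mid\mathbf G]=\tilde H_A$.

Also, $\|H_A\|_{1+s}\le K\theta_Ab(\theta_A)^{1/(1+s)}$. If $b(\theta_A)\ge1/q$, this is at most $Ks^{-1/2}b(\theta_A)$, since $q^s=e$. The norm decreases in $\theta_A$, so in all cases
$$\|H_A\|_{1+s}\le Ks^{-1/2}\{b(\theta_A)+1/q\}. \tag{14}$$
For $v\le s$, the two facts give $\|\mathbb E[H_A\mid\mathbf G]-\tilde H_A\|_2^2\le\sum_{l\ge4}v^l\|H_A^{(l)}\|_2^2\le(v/s)^4\|H_A\|_{1+s}^2$. Thus
$$\big\|\mathbb E[H_A\mid\mathbf G]-\tilde H_A\big\|_2\le R_A:=K\min\{1,(v/s)^2\}\,s^{-1/2}\{b(\theta_A)+1/q\}. \tag{15}$$
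We define $R_A$ by this formula for $v>s$ as well. By (8) and Lemma 3(a),
$$\mathbb E\sum_A\lambda_AR_A\le K(\log q)^{3/2}/p. \tag{16}$$

**Step 6: averaging over trees.** We return to the actual sums, and write $\mathbb E_j$ for expectation over column $j$. For $v>s$, Lemma 1(b) and (14) give $\mathbb E_j|H_A|\le KR_A$. These nodes are covered by (16).

For the remaining nodes, put $\Xi=\mathbb E_\Theta\sum_{A:\,v\le s}\lambda_A(H_A-\tilde H_A)$. The muted trees do not depend on column $j$, so
$$\mathbb E_j\Xi^2=\mathbb E_{\Theta,\Theta'}\sum_{A,A'}\lambda_A\lambda_{A'}\Gamma_{A,A'},\qquad\Gamma_{A,A'}=\mathbb E_j\big[(H_A-\tilde H_A)(H_{A'}-\tilde H_{A'})\big],$$
where $A'=C\times B'$ belongs to the second tree and $v'=v(B')\le s$. We distinguish two kinds of pairs.

*Pairs in which no variable restricts both $B$ and $B'$.* Here $\langle\chi_B,\chi_{B'}\rangle=\sqrt{vv'}\le s$. In the Gaussian model, both scores exceed $u-\eta$ with probability at most $\Lambda q^{-2}$. By the bivariate normal density, this bound improves to $\Lambda\eta q^{-2}$ if one score must also lie within $\eta$ of its threshold. Furthermore, $|\tilde H_A|\le\Lambda/q$, and the coupling changes $\tilde H_A$ by at most $\Lambda\eta/q$. So $\Gamma_{A,A'}$ differs from its Gaussian value by at most $\Lambda\eta q^{-2}$.

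By the table in Lemma 1(b), the covariances between the sums at $A$ and those at $A'$ equal the covariances of their projections on $\mathbf G$. The two groups are thus conditionally independent given $\mathbf G$. By (15), the Gaussian value of $\Gamma_{A,A'}$ is at most $R_AR_{A'}$. Since $\mathbb E[o_Ao_{A'}]=(q/p)^2$, these pairs contribute at most
$$\Big(\mathbb E_\Theta\sum_A\lambda_AR_A\Big)^2+\Lambda\eta/p^2.$$

*Pairs that share a variable.* Let $N$ be the number of variables that restrict exactly one of $B,B'$. Then $\tau=\langle\chi_B,\chi_{B'}\rangle\le(1-\delta)^{N/2}$, and (6) gives $|\Gamma_{A,A'}|\le\Lambda q^{-2+2\tau}$. Average over $o_A$ and $o_{A'}$, which are independent of the cells. The expected contribution of each pair of addresses is then at most
$$\Lambda p^{-2}\,\mathbb E\big[p^{2\tau}\mathbf 1\{B,B'\text{ share a variable},\ v'\le s\}\big].$$
Choose a constant $N_0$ with $2(1-\delta)^{N_0/2}\le\delta/4$. By Lemma 2(c), the event $N>N_0$ contributes at most $\Lambda p^{-\delta/4}$ to the last expectation.

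For $N\le N_0$, choose a constant $l$ with $l\delta/4\ge N_0+3$. For large $n$ we have $v'\le s<\delta^l$, so $B'$ restricts at least $l$ variables. The tuple of the first $l$ of them has at most $N_0$ entries that do not restrict $B$. Given $B$, there are at most $(2D)^lp^{N_0}$ such tuples.

Let $w(\cdot)$ be the law of this tuple given the data. Lemma 2(c) gives $\mathbb E\sum w^2\le\Lambda p^{-l\delta/2}$, so $\mathbb E\max w\le\Lambda p^{-l\delta/4}$. The event $\{N\le N_0,\ v'\le s\}$ thus has probability at most $\Lambda p^{-3}$. As $p^{2\tau}\le p^2$, it contributes at most $\Lambda/p$ to the expectation.

The pairs that share a variable therefore contribute $o(p^{-2})$ to $\mathbb E\Xi^2$. Combining both kinds of pairs with $\mathbb E|\Xi|\le\mathbb E(\mathbb E_j\Xi^2)^{1/2}$ and (16), we find
$$\mathbb E\Big|\mathbb E_\Theta\sum_A\lambda_AH_A-\mathbb E_\Theta\sum_{A:\,v\le s}\lambda_A\tilde H_A\Big|\le\frac{K(\log q)^{3/2}}p=o\Big(\frac{D\log q}p\Big). \tag{17}$$
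The last equality uses $D/\sqrt{\log n}\to\infty$.

**Step 7: the coefficients.** By (8) and Lemma 3, the following hold in $L^1$:
$$\mathbb E_\Theta\sum_{A:\,v\le s}\lambda_Av\,b(\theta_A)=O\Big(\frac Dp\Big),\qquad\mathbb E_\Theta\sum_{A:\,v\le s}\lambda_Av\,2\theta_A\phi(\theta_A)=\frac{2D\log q}{p\bar L}\{\omega_n(C,C')+o(1)\}.$$
These coefficients do not depend on column $j$, and $\mathbb E_jG_C^2\le K$ for every $C$ by (4). Inserting them into (17) and (13) proves (2).

If $qD/p\to0$, the chain is offered no informative variable with probability tending to one. Then $\omega_n(C_0,C_0)\to1$, and all other weights tend to zero.

If $qD/p\to\infty$, the chain reaches a single point after an expected number of at most $\nu p/q=o(D)$ steps. Then $\omega_n(C,C)\to1$ for every single point $C$, and all other weights tend to zero. For single points, $\sigma_C^2=\sigma^2$ and the functions $g_C$ are orthonormal. The central limit theorem for the $G$'s completes the proof of (i) and (ii). ∎

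### 6.5 Proof of Theorem 2

The importance of one tree has bounded second moment, so the Monte-Carlo error is $O(M^{-1/2})=o(n^{-1/2})$. We may thus take $M=\infty$. The decomposition (9)–(10) also holds for $j\in\mathcal S$. Write $\mathbf X^{(j)}$ for $\mathbf X$ with $X_j$ replaced by $X_j'$.

Average the first part over the offers and then over $\mathcal T$. Up to a negligible error, it becomes the full-sample $U$-statistic, taken over ordered pairs, with kernel
$$k_n(W,W')=\mathcal L_n(\mathbf X^{(j)}_{\mathcal S},Y)-\mathcal L_n(\mathbf X_{\mathcal S},Y).$$
The third part is $O(\Lambda/n)$.

Put $\mu_C=\mathbb E[Y-m_C\mid\mathbf X^{(j)}_{\mathcal S}\in C]$. By (4), the second part is
$$-2\sum_Ae_AP(A)\mu_C+O(\Lambda/n)=-\frac2{a_n}\sum_{i\in\mathcal T}(Y_i-m_{C(\mathbf X_i)})\mu_{C(\mathbf X_i)}+O(\Lambda/n).$$
The leading term averages to $n^{-1}\sum_if_n(W_i)$, where
$$f_n=-2\sum_CQ_0(C_0,C)\,\mu_C\,(y-m_C)\mathbf 1_C,\qquad Pf_n=0.$$
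In particular, $\mathbb EI^{OOB}_{n,M}(j)=\mathbb Ek_n+o(n^{-1/2})$.

The chain ends in a single point with probability tending to one. With $\Delta_j=m(\mathbf X_{\mathcal S})-m(\mathbf X^{(j)}_{\mathcal S})$, it follows that $k_n\to\Delta_j^2+2\epsilon\Delta_j$ and $f_n\to2\epsilon\nabla m$ in $L^2$. If $q=p$, these are equalities for large $n$.

By Hoeffding's projection, the centered importance equals, up to $o_P(n^{-1/2})$, the centered sample mean of $\zeta_j(\mathbf X)+4\epsilon\nabla m(\mathbf X_{\mathcal S})$. Since $I(j)=2\|\nabla m\|^2$, this variable has variance $\operatorname{Var}\zeta_j(\mathbf X)+8\sigma^2I(j)$. Finally, (A3) implies that $m$ depends on $x_j$, so $I(j)>0$. ∎

### 6.6 Proofs of the corollaries

*Corollary 1.* By Theorem 1, the expected share of indices $j$ whose remainder exceeds any fixed positive number tends to zero. Given the responses and the informative columns, the vectors $(G_{j,1,C})_C$ are independent across $j$. By Lemma 1(b), they are asymptotically Gaussian, uniformly in $j$. Chebyshev's inequality gives the convergence of the empirical distribution. The $(1-\alpha)$-quantile of the reference sample, divided by $\kappa_n\sigma_*^2$, therefore tends in probability to $\nu_*-x_\alpha$. Theorem 1 and Slutsky's lemma give the type I error. ∎

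*Corollary 2.* Theorem 1 implies $\sum_{k\notin\mathcal S}\mathbb E|I^{OOB}_{n,M}(k)|\le Kp\kappa_n=o(n^{-1/2})$. Together with Theorem 2, this shows that $\hat{\mathcal S}=\mathcal S$ with probability tending to one in regime (ii). In both regimes, then, $(\hat\nu,\hat\sigma^2)\to(\nu_*,\sigma_*^2)$ in probability. The level follows from Theorem 1.

Under the null model, the log-likelihood ratio of the local alternative converges in law to $N(-\lambda'/2,\lambda')$ with $\lambda'=\mathbb E\mu^2/\sigma^2$. By Le Cam's first lemma, the alternative is contiguous. The expansion of Theorem 1 and the consistency of $(\hat\nu,\hat\sigma^2)$ thus remain valid in probability under it.

Under the alternative, the relevant $G$'s are asymptotically independent normal variables with unit variance. Their means are $\mathbb E\mu/\sqrt{\operatorname{Var}Y}$ in regime (i) and $\mu(\mathbf x_{\mathcal S})\sqrt{P(\{\mathbf x_{\mathcal S}\})}/\sigma$ in regime (ii). Summing the squared means gives $\lambda$. ∎

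## References

1. A. Altmann, L. Toloşi, O. Sander, T. Lengauer. Permutation importance: a corrected feature importance measure. *Bioinformatics* 26 (2010) 1340–1347.
2. C. Bénard, S. Da Veiga, E. Scornet. Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika* 109 (2022) 881–900.
3. P. Berthet, D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* 51 (2006) 155–172.
4. L. Breiman. Random forests. *Machine Learning* 45 (2001) 5–32.
5. C.-M. Chi, Y. Fan, J. Lv. FACT: high-dimensional random forests inference. arXiv:2207.01678.
6. C.-M. Chi, P. Vossler, Y. Fan, J. Lv. Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50 (2022) 3415–3438.
7. T. Coleman, W. Peng, L. Mentch. Scalable and efficient hypothesis testing with random forests. arXiv:1904.07830.
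8. D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25 (1997) 1870–1911.
9. A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178 (2020) 235–287.
10. N. Föge, L. Schmid, M. Ditzhaus, M. Pauly. A central limit theorem for the permutation importance measure. arXiv:2412.13020.
11. B. Gregorutti, B. Michel, P. Saint-Pierre. Correlation and variable importance in random forests. *Stat. Comput.* 27 (2017) 659–678.
12. H. Ishwaran, M. Lu. Standard errors and confidence intervals for variable importance in random forest regression, classification, and survival. *Stat. Med.* 38 (2019) 558–582.
13. S. Janitza, E. Celik, A.-L. Boulesteix. A computationally fast variable importance test for random forests for high-dimensional data. *Adv. Data Anal. Classif.* 12 (2018) 885–915.
14. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
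15. B. Ramosaj, M. Pauly. Asymptotic unbiasedness of the permutation importance measure in random forest models. arXiv:1912.03306.
16. B. Ramosaj, M. Pauly. Consistent and unbiased variable selection under independent features using random forest permutation importance. *Bernoulli* 29 (2023) 2101–2118.
17. C. Strobl, A.-L. Boulesteix, A. Zeileis, T. Hothorn. Bias in random forest variable importance measures: illustrations, sources and a solution. *BMC Bioinformatics* 8 (2007) 25.
18. Y. Wang, S. Thakar, A. Schick, G. Fu. Theoretical properties of multivariate random forest in feature selection and its application to facial morphology-gene detection. arXiv:2607.21880.
19. A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74 (1987) 535–566.
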